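# The Cost of Not Listening: Rounds versus Activations in Gated Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized gated inference, each of $K$ devices decides from its own data whether to transmit, and every transmission drains a battery. We ask how many activations are wasted because devices cannot hear one another, and how much feedback recovers them. We answer this for all Naive Bayes models with a fixed number $M$ of classes and a fixed tolerance in accuracy. With two classes, one-shot gating is within a constant factor of every interactive protocol. With three, it can need $\Omega(K)$ activations where one suffices. In general, $r$ rounds match any protocol of cost $B$ using $O(B+\omega)$ activations. Here $\omega=K^{1/r}$ for $r\le M-2$, it drops to $\log K$ at $r=M-1$, and every further $M-2$ rounds apply one more logarithm. We prove that $\omega$ is optimal for every $M\ge 3$ and $r$. For Gaussian classes with a common covariance, ReLU gates lose only a constant factor up to three classes, and the worst-case factor is $\Theta(\log K)$ from four classes on.

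## 1 INTRODUCTION

A battery-powered sensor spends much of its energy on the radio, so a network that classifies its environment should keep most devices silent. Zhu et al. (2019) achieve this with a gate on each device. The gate sees only the local observation, and a fusion center predicts the label from whatever arrives. The cost is the expected number of devices that transmit.

They point out a dilemma built into this architecture: a device has to judge whether its data is redundant without hearing from any other device. Their experiments measure the gain over fixed subsets of devices and over simple confidence gates. We make the comparison in the other direction. *What does the dilemma cost, relative to a network in which everyone hears everything, and how many rounds of feedback remove that cost?*

The answer depends on the number of classes. Suppose some interactive protocol uses $B$ activations on average. We show that $r$ rounds of gating match its accuracy, up to any fixed tolerance, with $O(B+\omega)$ activations, where $\omega$ is as in Table 1. No nonzero entry can be improved, even when $B=1$.

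| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|---|
| $M=2$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $M=3$ | $K$ | $\log K$ | $\log\log K$ | $\log^{(3)}K$ | $\log^{(4)}K$ |
| $M=4$ | $K$ | $K^{1/2}$ | $\log K$ | $\log K$ | $\log\log K$ |
| $M=5$ | $K$ | $K^{1/2}$ | $K^{1/3}$ | $\log K$ | $\log K$ |

Table 1: Optimal overhead $\omega$ with $M$ classes and $r$ rounds, for large $K$.

The obstacle is *flooding*. An observation may be rare and decisive under two classes but common under a third. A gate that looks for it then wakes the whole network whenever the third class occurs. Our upper bound shows that, up to constants, flooding is the only reason for devices to listen. The bound holds for each model separately, with heterogeneous devices and no regularity assumptions. Its gates are thresholds on pairwise likelihood ratios, and the feedback is $\binom M2$ bits per round.

## 2 RELATED WORK

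One-shot gating goes back to the censoring sensors of Rago et al. (1996) and Appadwedula et al. (2008), who characterize optimal gates for two hypotheses. Tay et al. (2007) study error exponents of censoring networks and the value of sharing side information. Tay (2012) identifies binary detection architectures in which feedback does not improve the exponent. These results concern two hypotheses, where flooding cannot occur.

Interactive schemes include ordered transmissions (Blum and Sadler, 2008), their refinement with feedback (Adhikary and Mehta, 2021), and sequential feature acquisition (Trapeznikov and Saligrama, 2013). Braca et al. (2011) show that a single transmission, triggered by an extreme observation, can give consistent detection. The benchmarks in our lower bounds use that idea. These papers analyze particular protocols, whereas we compete with all protocols at once.

The closest non-asymptotic result we know is by Kazemi et al. (2025). For two hypotheses and i.i.d. samples passed through constrained channels, they prove that sequential interaction saves at most a constant factor in sample size. They charge for every sample. In our model silence is free, devices differ, and a silent device may be asked again. The dependence on $K$ in Table 1 arises from free silence.

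Several of our tools are borrowed. Using one rule per pair of hypotheses goes back to Tsitsiklis (1988). Raising the sending probability geometrically is standard in distributed monitoring, where Mäcker et al. (2016) use it to detect an alarm with $O(1)$ expected messages in $O(\log K)$ rounds. Our schedule uses the class structure to need only $O(\log^*K)$ rounds. Bounding excess risk by conditional mutual information follows Xu and Raginsky (2022). Round tradeoffs with $r$-th roots are known for stochastic covering (Ghuge et al., 2021), and with iterated logarithms for set disjointness (Sağlam and Tardos, 2013). Here both occur in one problem, and the number of classes sets the transition.

## 3 PROBLEM FORMULATION

The label $Y\in[M]$ has prior $\pi$. Given $Y=i$, the observations $X_1,\dots,X_K$ are independent, and $X_k$ has a known law $P_{k,i}$ with density $p_{k,i}$ on a standard Borel space. This is the Naive Bayes setting of Zhu et al. (2019, Sec. 3.2). We write $P_i,\mathbb E_i$ for conditioning on $Y=i$. Each $X_k$ includes a supply of independent uniform coins. Logarithms are natural, and $C$ denotes absolute constants.

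**Protocols:** A protocol starts from a public random seed and runs for finitely many rounds. In each round, the transcript so far assigns a measurable set $G_k$, the *gate*, to every device that has not yet transmitted. Those with $X_k\in G_k$ send $(k,X_k)$. The gated networks of Zhu et al. are one-round protocols followed by post-processing.

We identify a protocol with its transcript $T$. Let $N_T$ be the number of devices that transmit, and $\mathrm{cost}(T)=\mathbb E N_T$. The best error probability achievable from $T$ is $\mathrm{err}(T)$, and the best cross-entropy is $H(Y\mid T)$.

**Overhead:** Let $\lg x=\max(1,\log x)$. A superscript $(m)$ denotes $m$-fold iteration, so $\lg^{(0)}x=x$. Let $\log^*K$ be the least $m$ with $\lg^{(m)}K=1$. Define $\omega=0$ if $M=2$, and otherwise

$$\omega=\omega_{M,r}(K)=\min\Big\{K^{1/r},\ \lg^{(\lceil r/(M-2)\rceil-1)}K\Big\}.\tag{3.0.1}$$

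### 3.1 Staged Gating

Fix $B\ge1$, $r\ge1$ and $\varepsilon,\delta\in(0,\frac12]$, and put

$$L=\log\frac{33M}{\delta},\qquad \theta_0^2=\frac{\varepsilon}{750B},\qquad n=\frac{72L}{\theta_0^2},\qquad\kappa=4(L+1).$$

If $n\ge K$, every device transmits. Otherwise we run the following procedure for all pairs $\{i,j\}$ in parallel. A device transmits the first time any pair triggers it.

**Pair gates:** Let $\ell_k=\log(p_{k,i}/p_{k,j})$ and $\nu_k=P_{k,i}+P_{k,j}$. Breaking ties with a private coin, choose $\theta_{ij}\in[0,\infty]$ and sets $F_k$ such that

$$\{|\ell_k|>\theta_{ij}\}\subseteq F_k\subseteq\{|\ell_k|\ge\theta_{ij}\},\qquad\sum_k\nu_k(F_k)=n.\tag{3.1.1}$$

**Schedule:** Let $\Lambda_l=\sum_kP_{k,l}(F_k)$ and $\lambda_l=\Lambda_l/\kappa$. Class $l$ *floods* the pair if $\Lambda_l>8n$. Classes $i$ and $j$ do not, so at most $M-2$ classes do. With $\psi(y)=2\omega e^{y/2}$ and $a_0=0$, set

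$$a_t=\min\Big\{1,\ \min_{l\text{ floods}}\frac{\psi(a_{t-1}\lambda_l)}{\lambda_l}\Big\}.\tag{3.1.2}$$

In particular, $a_1=1$ if no class floods.

**Rounds:** Let $U_k$ be another private uniform coin. In round $t$, the pair triggers the devices with $X_k\in F_k$ and $U_k\le a_t$. Let $S_t$ be their number, including those that transmitted earlier. If $a_t=1$, the pair is *complete*. If $a_t<1$ and $S_t>2na_t+L$, the fusion center announces that the pair is *dropped*. Otherwise the pair continues to the next round.

### 3.2 Why Three Classes Differ from Two

Take binary features that equal $1$ with probability $0$, $10/K$ or $1/2$, depending on the class. Polling the devices until the first $1$ identifies the class reliably with one transmission. A one-round protocol can separate the first two classes only if a constant fraction of the devices have nonempty gates. Under the third class, each of those fires with probability at least $1/2$.

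Staged gating first tries the gates on a small sample and drops the pair if they flood. Little is lost by this, since flooding is evidence against both classes of the pair.

## 4 ANALYSIS

Our first result says that after staged gating, no protocol with few activations can learn much more about the label. All proofs are in the appendices.

**Theorem 4.1.** *For every Naive Bayes model, staged gating is a protocol $Z$ with at most $r$ rounds, and for every class $l$,*

$$\mathbb E_lN_Z\le CM^2L\,\big(B/\varepsilon+\omega_{M,r}(K)\big).$$

*With $w_i=P(Y=i\mid Z)$, every protocol $T$ run on the same data satisfies*

$$I(Y;T\mid Z)\le\delta+\frac{\varepsilon}{B}\,\mathbb E\big[N_T(1-w_Y)\big].\tag{4.0.1}$$

**Corollary 4.2.** *If $\mathrm{cost}(T)\le B$, then*

$$H(Y\mid Z)\le H(Y\mid T)+\varepsilon+\delta,\qquad \mathrm{err}(Z)\le\mathrm{err}(T)+\sqrt{(\varepsilon+\delta)/2}.$$

*If $N_T\le B$ almost surely, then also $(1-\varepsilon)H(Y\mid Z)\le H(Y\mid T)+\delta$.*

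**Remark:** The gates depend neither on $T$ nor on the prior. The cost is logarithmic in $1/\delta$, so the last bound remains useful at very small losses. The first two bounds also cover features that are independent given a latent state $\Theta$ with $M$ values, when $Y$ is a function of $\Theta$. Indeed, $I(Y;T\mid Z)\le I(\Theta;T\mid Z)$.

We next show that the overhead is necessary for all gates and fusion rules, however they are trained.

**Theorem 4.3.** *For $M\ge3$ and $\eta\in(0,1)$ there are $c,K_0>0$, depending only on $M$ and $\eta$, with the following property. For all $K\ge K_0$ and $r\ge1$, there is a Naive Bayes model with uniform prior and identical devices in which*

1. *some protocol makes at most one transmission and has error at most $\eta$;*
2. *every $r$-round protocol with error at most $1/(4M)$ has cost at least $c\,\omega_{M,r}(K)$.*

The constants in both theorems are independent of $r$. By (3.0.1), for fixed $M\ge3$ and a small fixed tolerance, $(M-2)\log^*K\pm O(1)$ rounds are therefore necessary and sufficient to be within a constant factor of full interaction.

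## 5 GAUSSIAN FEATURES

Now let $P_{k,i}=\mathcal N(\mu_{k,i},I)$, in any dimension and with arbitrary means. Zhu et al. use this model to motivate their parameterization. Each pairwise log-likelihood ratio is affine and has two equally informative tails. A third class can flood only one of them, which moves the threshold up by one class.

**Theorem 5.1.** *Let $B,\varepsilon,\delta,L$ be as in Sec. 3.1, and let the features be Gaussian as above.*

*(a) If $M\le3$, some one-round protocol satisfies (4.0.1) at cost at most $CL^2B/\varepsilon$. Each gate is empty, the whole space, or a union of at most $\binom M2$ open half-spaces.*

*(b) For every $M$, some one-round protocol satisfies (4.0.1) at cost at most $CM^2L(L+\log K)B/\varepsilon$.*

*(c) For $M\ge4$, $\eta\in(0,1)$ and all large $K$, there is such a model with uniform prior in which $O_\eta(1)$ interactive transmissions achieve error at most $\eta$. In this model, every one-round protocol with error at most $1/(4M)$ has cost $\Omega_{M,\eta}(\log K)$.*

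Thus, for two Gaussian classes, a single ReLU gate per device is within a constant factor of every interactive protocol. For three classes, the vector gates of Zhu et al. with three ReLU units suffice.

## 6 CONCLUSION

We determined, up to constants depending on the number of classes and the tolerance, the worst-case activation overhead of limiting a gated network to $r$ rounds. One round suffices for two classes. With $M$ classes the overhead is polynomial in the network size through round $M-2$, and it becomes logarithmic at round $M-1$. We have not optimized the dependence on $M$ and $\varepsilon$. We also assume known distributions and charge only for transmissions. Learning staged gates from data, and charging for listening, remain open.

## A PROOF OF THEOREM 4.1

Given a transcript and $Y=i$, the devices remain independent. A device that transmitted is a point mass. A silent device has law $P_{k,i}(\cdot\mid R_k)$, where $R_k$ is the complement of the union of its gates. The set $R_k$ is determined by the transcript and does not depend on $i$.

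We write $T_i^z$ for the law of $T$ given $Y=i$ and $Z=z$. For an event $A$ determined by $Z$, define the affinity

$$\rho_{ij}(Z;A)=\int_A\sqrt{dP_i^Z\,dP_j^Z},$$

where $P_i^Z$ is the law of $Z$ under class $i$. We omit $A$ when it is the whole space.

### A.1 Three Information Bounds

The first lemma charges the information carried by silence to the transmissions.

**Lemma A.1.** *Let $Q=\otimes Q_k$ and $Q'=\otimes Q_k'$ be equivalent product laws. Suppose each $\log(dQ_k'/dQ_k)$ takes values in an interval of length $2\theta$, with $\theta\le1$. Then every protocol satisfies $\mathrm{KL}(Q^T\|Q'^T)\le750\,\theta^2\,\mathbb E_QN_T$.*

*Proof.* Condition on the seed and split each round into single-device queries. At a given query, let $q,q'$ be the two conditional laws of the device, and let $\sigma=dq'/dq$. Conditioning changes $\log\sigma$ only by a constant, and $\int\sigma\,dq=1$. Hence $|\log\sigma|\le2\theta$ and $|\sigma-1|\le7\theta$.

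Let $G$ be the gate, $g=q(G)$, and $\bar\sigma$ the $q$-average of $\sigma$ outside $G$. With $\phi(s)=s-1-\log s$, the divergence of the query's outcome is

$$\int_G\phi(\sigma)\,dq+(1-g)\phi(\bar\sigma).$$

We have both $|\bar\sigma-1|\le7\theta$ and $(1-g)|\bar\sigma-1|=|\int_G(\sigma-1)\,dq|\le7\theta g$. Since $\phi(s)\le(s-1)^2/s$, each of the two terms is at most $49e^2\theta^2g$. Now apply the chain rule. The conditional firing probabilities $g$ sum in expectation to $\mathbb E_QN_T$. ∎

**Lemma A.2.** *Suppose $\theta_0\le1$, $n\theta_0^2\ge72L$, $F_k\subseteq\{|\ell_k|\ge\theta_0\}$ and $\sum_k\nu_k(F_k)\ge n/2$. Let $V$ be the one-round protocol with gates $F_k$. If $V$ is a function of $Z$ on an event $A$ determined by $Z$, then $\rho_{ij}(Z;A)\le e^{-L}$.*

*Proof.* On $F_k$,

$$(\sqrt{p_{k,i}}-\sqrt{p_{k,j}})^2\ge\max(p_{k,i},p_{k,j})(1-e^{-\theta_0/2})^2\ge(p_{k,i}+p_{k,j})\,\theta_0^2/18.$$

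So the output of device $k$ has affinity at most $1-\theta_0^2\nu_k(F_k)/36$. Multiplying over $k$ gives $\rho_{ij}(V)\le e^{-L}$. Affinity can only increase under a map, and the images of $P_i^Z|_A$ and $P_j^Z|_A$ are dominated by $P_i^V$ and $P_j^V$. Hence $\rho_{ij}(Z;A)\le\rho_{ij}(V)$. ∎

**Lemma A.3.** *Suppose that for all $i\ne j$ there is an event $A_{ij}$ determined by $Z$ with $\rho_{ij}(Z;A_{ij})\le\alpha$. Suppose also that for almost every $z\notin A_{ij}$ with $w_iw_j>0$,*

$$\mathrm{KL}(T_i^z\|T_j^z)\le\beta+\gamma\,\mathbb E_i[N_T\mid Z=z].$$

*Then $I(Y;T\mid Z)\le M\alpha+\beta+\gamma\,\mathbb E[N_T(1-w_Y)]$.*

*Proof.* We have $I(Y;T\mid Z=z)=\sum_iw_i\,\mathrm{KL}(T_i^z\|\sum_jw_jT_j^z)$, where classes of weight zero are omitted. Let $J_i$ consist of $i$ and all $j$ with $z\notin A_{ij}$, and let $W_i=\sum_{j\in J_i}w_j$. Discarding the other mixture components and using convexity,

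$$\mathrm{KL}\Big(T_i^z\,\Big\|\sum_jw_jT_j^z\Big)\le\log\frac1{W_i}+\sum_{j\in J_i\setminus\{i\}}\frac{w_j}{W_i}\,\mathrm{KL}(T_i^z\|T_j^z).$$

The weights in the last sum total $1-w_i/W_i\le1-w_i$. After averaging over $i$ and $z$, this sum contributes at most $\beta+\gamma\,\mathbb E[N_T(1-w_Y)]$.

For the first term, $\log(1+x)\le\sqrt x$ and $W_i\ge w_i$ give

$$w_i\log\frac1{W_i}\le\sqrt{w_i(1-W_i)}\le\sum_{j\ne i}\sqrt{w_iw_j}\,\mathbf 1_{A_{ij}}.$$

Finally, $\mathbb E[\sqrt{w_iw_j}\,\mathbf 1_{A_{ij}}]=\sqrt{\pi_i\pi_j}\,\rho_{ij}(Z;A_{ij})$ and $\sum_{i,j}\sqrt{\pi_i\pi_j}\le M$. ∎

### A.2 The Schedule

**Lemma A.4.** *The schedule (3.1.2) reaches $1$ within $r$ steps, and $a_t\ge2a_{t-1}$ whenever $a_t<1$. For every flooding class $l$, the numbers $y_t=a_t\lambda_l$ satisfy*

$$\sum_t(y_t-y_{t-1})e^{-y_{t-1}}\le10\omega.$$

*Proof.* We may assume that some class floods, so $M\ge3$ and $\omega\ge1$. Since $\psi(y)\ge2\omega\max(1,y)$ and $\lambda_l\le K$, every $a_t<1$ satisfies $a_t\ge2\omega\max(1/K,a_{t-1})$.

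Suppose $a_r<1$. Then $(2\omega)^r<K$, so $\omega<K^{1/r}$. Also, some class $l$ attains the minimum in (3.1.2) in at least $m=\lceil r/(M-2)\rceil$ of the first $r$ steps. At those steps $y_t=\psi(y_{t-1})$, and $y_t$ never decreases. Using $\psi(0)=2\omega$ and $\psi(2u)\ge2e^u$,

$$K>y_r\ge\psi^{(m)}(0)\ge2\exp^{(m-1)}(\omega).$$

Thus $\omega<\lg^{(m-1)}K$ as well, which contradicts (3.0.1).

For an integer $s\ge0$, the steps with $y_{t-1}\in[s,s+1)$ are consecutive, and their increments total at most $\psi(s+1)$. The sum is therefore at most $\sum_{s\ge0}2\omega e^{(s+1)/2}e^{-s}\le10\omega$. ∎

### A.3 Completing the Proof

The case $n\ge K$ is immediate. Otherwise Lemma A.4 bounds the number of rounds. Fix a pair $\{i,j\}$.

**Cost:** Under a class that does not flood, the pair triggers at most $8n$ devices in expectation. Now let $l$ flood, and put $x=a_{t-1}\Lambda_l$. For the pair to trigger device $k$ for the first time in round $t$, two independent events must occur:

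- $X_k\in F_k$ and $a_{t-1}<U_k\le a_t$;
- the other devices contribute at most $2na_{t-1}+L\le x/4+L$ to $S_{t-1}$, where $S_0=0$.

Their contribution $S'$ is a sum of independent indicators with mean at least $x-1$, so $\mathbb E_le^{-S'}\le e^{-(x-1)/2}$. The second event therefore has probability at most

$$\min\{1,e^{L+1-x/4}\}\le\big(e^{L+1-x/4}\big)^{1/(L+1)}=e^{1-y_{t-1}}.$$

Summing over $k$ and $t$, the pair triggers in expectation at most

$$e\kappa\sum_t(y_t-y_{t-1})e^{-y_{t-1}}\le10e\kappa\omega$$

devices. Summing over pairs proves the cost bound.

**Wrongly dropped pairs:** Put $u_t=na_t$. Under class $i$ or $j$ we have $\mathbb Ee^{S_t}\le e^{(e-1)u_t}$. Markov's inequality for $e^{S_t}-1$ gives

$$P(S_t>2u_t+L)\le\frac{e^{(e-1)u_t}-1}{e^{2u_t+L}-1}\le4e^{-L}u_te^{-u_t/4}.$$

The test is made only when $a_t<1$, and then $u_t\le2(u_t-u_{t-1})$. So under either class, the pair is dropped with probability at most

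$$8e^{-L}\int_0^\infty e^{-u/4}\,du=32e^{-L}.$$

By Cauchy–Schwarz, $\rho_{ij}(Z;\text{dropped})\le32e^{-L}$.

**Information:** If $\theta_{ij}>\theta_0$, let $A_{ij}$ be the whole space. Lemma A.2 applies on the event that the pair is complete, so $\rho_{ij}(Z)\le33e^{-L}$.

If $\theta_{ij}\le\theta_0$, let $A_{ij}$ be the event that the pair is dropped. Outside this event, (3.1.1) gives $|\ell_k|\le\theta_0$ on $R_k$ for every silent device. Lemma A.1 then applies to the conditional laws given $Z=z$.

Lemma A.3 with $\alpha=33e^{-L}=\delta/M$, $\beta=0$ and $\gamma=750\theta_0^2=\varepsilon/B$ gives (4.0.1). ∎

*Proof of Corollary 4.2.* The entropy bounds follow from $H(Y\mid Z)-H(Y\mid T)\le I(Y;T\mid Z)$ and $\mathbb E(1-w_Y)\le\mathbb E(-\log w_Y)=H(Y\mid Z)$.

For the error bound, compare the law of $(Y,Z,T)$ with $P_{Y|Z}P_{Z,T}$. Under the latter, every function of $T$ errs with probability at least $\mathrm{err}(Z)$. By Pinsker's inequality, the two laws are within $\sqrt{I(Y;T\mid Z)/2}$ in total variation. ∎

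## B PROOF OF THEOREM 4.3

**The model:** Let $f=\min(r,M-2)$ and $m=\lceil r/(M-2)\rceil$, so that $fm\ge r$. Put

$$A=\log(4/\eta),\qquad\Gamma=\Big(\frac K{2A}\Big)^{1/f},\qquad b_y=2\Gamma^{y-1}\quad(1\le y\le f+1).$$

Then $K=Ab_{f+1}$. Since $f\le M-2$, we can choose $K_0$ independent of $r$ so that $\Gamma\ge2A/\eta$.

Under class $y\le f+1$, the features are i.i.d. Bernoulli$(1/b_y)$. Under class $f+2$, they are all $0$. Under any remaining class $y$, they all equal the symbol $y$.

**One transmission suffices:** Poll the devices in order with the gate $\{x\ne0\}$, and stop at the first transmission. If there is none, output $f+2$. If a symbol $y>1$ arrives, output $y$. If a $1$ arrives from device $\tau$, output the least $y$ with $\tau\le Ab_y$.

Only classes $y\le f+1$ can be misclassified. For these the error is at most

$$(1-1/b_y)^{\lfloor Ab_y\rfloor}+A/\Gamma\le2e^{-A}+\eta/2=\eta.$$

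**Probed devices:** Take an $r$-round protocol $Z$ with error at most $1/(4M)$, and let $q=4M\,\mathrm{cost}(Z)$. When nobody transmits, the output depends only on the seed. The accuracy is therefore at most $1/M+\mathrm{cost}(Z)$, which gives $q\ge1$.

Fix the seed and all private coins, and consider inputs in $\{0,1\}^K$. Gates become subsets of $\{0,1\}$. Run the protocol on the all-zero input. Let $\mathcal S_t$ be the set of devices that receive a nonempty gate in the first $t$ rounds, and let $s_t=|\mathcal S_t|$. By induction, every input that vanishes on $\mathcal S_t$ produces the same first $t$ rounds. This has two consequences.

First, under class $f+1$, the output agrees with the all-zero output with probability at least $1-s_r/b_{f+1}$. So the conditional errors of classes $f+1$ and $f+2$ sum to at least this number. Averaged over the coins, they sum to at most $1/4$. Hence $s_r\ge b_{f+1}/2$ with probability at least $1/2$ over the coins.

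Second, consider a class $y\le f$. Given that the input vanishes on $\mathcal S_{t-1}$, each device in $\mathcal S_t\setminus\mathcal S_{t-1}$ transmits in round $t$ with probability at least $1/b_y$. This holds for every nonempty gate, because $1/b_y\le1/2$. For every $t\le r$, the conditional cost under class $y$ is thus at least

$$\sum_{t'\le t}\frac{s_{t'}-s_{t'-1}}{b_y}\Big(1-\frac1{b_y}\Big)^{s_{t'-1}}\ge\frac{s_t}{b_y}\,e^{-2s_{t-1}/b_y}.$$

By Markov's inequality, the conditional costs of the $M$ classes sum to at most $q$ with probability at least $3/4$. We can therefore fix coins for which $s_r\ge b_{f+1}/2$ and

$$s_t/b_y\le h(s_{t-1}/b_y)\quad\text{for all }y\le f,\ t\le r,\qquad\text{where }h(z)=qe^{2z}.\tag{B.0.1}$$

Setting $s_t=s_r$ for $t>r$ extends (B.0.1) to all $t$, since $h(z)\ge z$.

**Each flooding class delays the protocol by $m$ rounds:** Let $z_t=h^{(t)}(1)$, and suppose $3z_m\le\Gamma$. If $s_{(y-1)m}\le b_y$, then $m$ applications of (B.0.1) give $s_{ym}\le b_yz_m\le b_{y+1}/3$. Starting from $s_0=0$, we obtain $s_r\le b_{f+1}/3$, a contradiction. Hence

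$$K<2A\,(3z_m)^f.$$

If $m=1$, then $f=r$ and $z_1=e^2q$, so $K^{1/r}\le6Ae^2q$.

If $m\ge2$, put $D=6+3M+\log(2A)$. Since every $z_t$ with $t\ge1$ is at least $e^2q$,

$$\log K\le\log(2A)+f\big(\log(3q)+2z_{m-1}\big)\le Dz_{m-1}.$$

For $t\ge2$ we also have $\log(Dz_t)\le(\log D+3)z_{t-1}\le Dz_{t-1}$. Iterating gives $\lg^{(m-1)}K\le Dz_1=De^2q$.

In both cases, $\omega\le O_{M,\eta}(\mathrm{cost}(Z))$. ∎

## C PROOF OF THEOREM 5.1

We use one inequality for a single gate $G$. Let $\sigma=dQ'/dQ$ and $Q(G)\le1/2$, and let $V$ be the gated output. Bounding KL by $\chi^2$ and applying Cauchy–Schwarz,

$$\mathrm{KL}(Q'^V\|Q^V)\le\int_G(\sigma-1)^2dQ+\frac{\big(\int_G(\sigma-1)\,dQ\big)^2}{1-Q(G)}\le2\int_G(\sigma-1)^2dQ.\tag{C.0.1}$$

Let $\xi$ be standard normal and $\Psi(t)=P(|\xi|>t)$. Then $\Psi(t+s)\le e^{-s^2/2}\Psi(t)$ for $s,t\ge0$.

### C.1 Parts (a) and (b)

Set $K_*=1$ in (a) and $K_*=K$ in (b). For a large absolute constant $C_1$, redefine the parameters by

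$$u^2=C_1(L+\log K_*),\qquad(u\theta_0)^2=\frac{\varepsilon}{750B},\qquad n=\lceil72L/\theta_0^2\rceil.$$

For a pair $\{i,j\}$, let $d_k=\|\mu_{k,i}-\mu_{k,j}\|$. Under every class, $\ell_k$ is normal with variance $d_k^2$. Its mean is $d_k^2/2$ under $i$ and $-d_k^2/2$ under $j$.

We construct a one-round protocol $Z$ of cost $O(M^2n)$. Each device will be either always on, or silent with probability at least $7/8$ under every class. Each pair will satisfy one of two conditions:

- (i) $\rho_{ij}(Z)\le e^{-L}$;
- (ii) the devices that are not always on have $d_k\le\theta_0$ and $\sum_k\Psi(\theta_0/d_k)\le nK_*$, where $\Psi(\infty)=0$.

**Gates for (b):** For each pair, switch on the $\min(n,K)$ devices with the largest $d_k$. All other devices stay silent. If a silent device has $d_k>\theta_0$, then $\rho_{ij}(Z)\le e^{-n\theta_0^2/8}$ and (i) holds. Otherwise (ii) holds.

**Gates for (a):** If at most $n$ devices have $d_k>0$, switch them on, and (ii) holds. Otherwise choose $\theta_{ij}>0$ with $\sum_k\nu_k(|\ell_k|>\theta_{ij})=n$. The tails $\{\ell_k>\theta_{ij}\}$ and $\{\ell_k<-\theta_{ij}\}$ have equal $\nu_k$-mass. Let $F_k$ be the tail opposite in sign to the mean of $\ell_k$ under the third class. If that mean is zero, or if $M=2$, take either tail.

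Under the third class, $F_k$ has probability at most $P(d_k\xi>\theta_{ij})$. Under one of $i$ and $j$, it has at least this probability. Thus $\sum_kP_{k,l}(F_k)\le\sum_k\nu_k(F_k)=n/2$ for every class $l$.

Give each device the union of its sets $F_k$ over all pairs. Then switch on every device whose gate has probability above $1/8$ under some class. This adds $O(n)$ devices.

If $\theta_{ij}>\theta_0$, Lemma A.2 gives (i). Suppose $\theta_{ij}\le\theta_0$. Every device with $d_k\ge\theta_{ij}$ is always on, since $P(\xi>1)>1/8$. Shifting a centered normal increases its two-sided tail, so $\Psi(\theta_0/d_k)\le\nu_k(|\ell_k|>\theta_{ij})$. This gives (ii).

**Pairs satisfying (ii):** Condition on $Z=z$, and let $Q_{k,l}=P_{k,l}(\cdot\mid R_k)$ for the silent devices. For the analysis only, query these devices once more with the gates $E_k=\{|\ell_k|>u\theta_0\}$, and call the result $V$. The chain rule and Lemma A.1 give

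$$\mathrm{KL}(T_i^z\|T_j^z)\le\mathrm{KL}(V_i^z\|V_j^z)+\frac\varepsilon B\,\mathbb E_i[N_T\mid Z=z].$$

It remains to bound the first term. Under class $j$ we can write $\ell_k=d_k\xi-d_k^2/2$, with $d_k\le\theta_0\le1$. So for $v\ge3$,

$$P_{k,j}(|\ell_k|>v\theta_0)\le\Psi\big((v-\tfrac12)\theta_0/d_k\big)\le e^{-v^2/8}\,\Psi(\theta_0/d_k).\tag{C.1.1}$$

In particular, $Q_{k,j}(E_k)\le\frac87e^{-9/8}<\frac12$.

The probabilities $P_{k,i}(R_k)$ and $P_{k,j}(R_k)$ are at least $7/8$ and differ by at most $d_k/2$. Hence $\sigma=dQ_{k,i}/dQ_{k,j}$ satisfies $|\log\sigma|\le|\ell_k|+d_k\le2|\ell_k|$ on $E_k\cap R_k$. Combining (C.0.1), (C.1.1) and (ii),

$$\begin{aligned}\mathrm{KL}(V_i^z\|V_j^z)&\le10\sum_k\mathbb E_j\big[\ell_k^2e^{4|\ell_k|}\mathbf 1_{E_k}\big]\\&\le10\,nK_*\theta_0^2\sum_{v\in\{u,u+1,\dots\}}(v+1)^2e^{4(v+1)-v^2/8}\\&\le CLK_*e^{-u^2/10}.\end{aligned}$$

This is at most $e^{-L}$ when $C_1$ is large. The same bound holds with $i$ and $j$ exchanged.

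Let $A_{ij}$ be the whole space for pairs satisfying (i), and empty for the others. Lemma A.3 with $\alpha=\beta=e^{-L}$ and $\gamma=\varepsilon/B$ gives (4.0.1). ∎

### C.2 Part (c)

Use identical scalar devices with class means $0,\Delta,-1,1,2,\dots,M-3$, where $\Delta=A/\sqrt{\log K}$ and $A=A(\eta)$ is chosen below. We name the classes by their means and take $K$ large enough that $\Delta\le1/4$.

**Interactive protocol:** Read $k_0$ devices and round their average to the nearest integer. For a suitable $k_0=k_0(\eta)$, the result equals the rounded class mean with probability at least $1-\eta/2$. If it is nonzero, output the class nearest to it.

Otherwise, poll the remaining devices with the gate $\{x>t\}$, where $(K-k_0)P(\xi>t)=\eta/2$. Output $\Delta$ at the first transmission, and $0$ if there is none. Under class $0$, this step errs with probability at most $\eta/2$. For large $K$ we have $t\ge\sqrt{\log K}$, so

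$$P(\xi+\Delta>t)\ge e^{t\Delta-\Delta^2/2}P(\xi>t)\ge e^{A-1}P(\xi>t).$$

Under class $\Delta$, the step therefore errs with probability at most $\exp(-e^{A-1}\eta/2)$. This is at most $\eta/2$ for large $A$. The protocol makes at most $k_0+1$ transmissions.

**One round:** Fix all coins, and consider one device with gate $G$. Let $g=P_{k,1}(G)+P_{k,-1}(G)$, so that

$$g=2e^{-1/2}\int_G\cosh x\,dP_{k,0}(x).$$

The ratio $\sigma=e^{\Delta x-\Delta^2/2}$ satisfies $(\sigma-1)^2\le C\Delta^2\cosh x$. If $P_{k,0}(G)\le1/2$, then (C.0.1) bounds the divergence of the device's output between classes $\Delta$ and $0$ by $C\Delta^2g$. If $P_{k,0}(G)>1/2$, then $g>1/2$, and data processing bounds the divergence by $\Delta^2/2\le\Delta^2g$.

Summing over devices and averaging over the coins,

$$\mathrm{KL}(P_\Delta^Z\|P_0^Z)\le C\Delta^2\,(\mathbb E_1N_Z+\mathbb E_{-1}N_Z)\le CM\Delta^2\,\mathrm{cost}(Z).$$

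Error at most $1/(4M)$ forces these two laws to have total variation distance at least $3/4$. By Pinsker's inequality the left side exceeds $1$. Hence $\mathrm{cost}(Z)\ge(\log K)/(CMA^2)$. ∎
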